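# Overlapping Group Lasso with Negative Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

The overlapping group Lasso penalizes a weighted sum of Euclidean norms of groups of features, and its weights are normally required to be positive. We ask which weights may be negative, and how much is gained by allowing them. We show that a signed penalty is convex if and only if the total weight of the groups meeting a set of features is a monotone submodular function of that set. For every convex signed penalty, we give a test for zero groups in the proximal operator and an accelerated method with linear cost per iteration. We then determine, up to logarithmic factors, how far these penalties can be from the classical ones when the number of groups is unrestricted. Every convex signed penalty on $p$ features is within a factor $O(p^{1/6}\log^{3/2}p)$ of a penalty with positive weights. Some are a factor $\Omega((p/\log p)^{1/6})$ away from every sum of Euclidean norms of linear maps.

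## 1 Introduction

Sums of norms over overlapping groups are a standard way to encode prior knowledge in feature selection [11, 17]. Liu and Ye [13] compute the proximal operator of such a penalty by discarding groups that must be zero and then solving a smooth dual problem. Both steps need positive weights, since each weight serves as a threshold in the first step and as the radius of a ball in the second.

With positive weights, a feature is charged once for every group that contains it. In [13], where one choice of groups is the edge set of a gene network, this happens about ten times per gene. It is natural to refund part of the charge, as in inclusion–exclusion. The obvious attempt, $\|x_A\|+\|x_B\|-\|x_{A\cap B}\|$, is not convex when $A$ and $B$ overlap and neither contains the other. However, we will see that the three edges of a triangle can support a full refund:
$$\sqrt{x_1^2+x_2^2}+\sqrt{x_1^2+x_3^2}+\sqrt{x_2^2+x_3^2}-\sqrt{x_1^2+x_2^2+x_3^2}\tag{1}$$
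is a norm. Which refunds preserve convexity, and do they give substantially new penalties?

The closest earlier work concerns the $\ell_\infty$ norm. A signed sum of group maxima is a Lovász extension, so its convexity is governed by submodularity [14]. Bach [2, 3] built sparsity-inducing norms on this fact, and signed Minkowski sums of simplices [1] are its geometric counterpart. Obozinski and Bach [16] attach an $\ell_2$ relaxation to each submodular function, but they point out that it does not recover the overlapping group Lasso. We know of no earlier treatment of either question for Euclidean norms.

The second question also has an analogue for set functions: approximating a monotone submodular function by a coverage function. Devanur et al. [8] record an upper bound $O(\sqrt p\log p)$ for this problem, from [10], and a lower bound $\Omega(p^{1/3}/\log^2p)$, from [4, 5]. Such an approximation transfers to the penalties with the same factor, so this transfer cannot give an exponent below $1/3$.

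This paper makes three contributions:

1. We characterize the signed weights that give a convex penalty (Theorem 1).
2. For all such weights, we extend the zero-group test of [13] and compute the proximal operator to any prescribed accuracy by smooth optimization (Lemma 2 and Theorem 2).
3. We show that the worst-case distance from convex signed penalties to positive ones is $p^{1/6}$ up to logarithmic factors, with no limit on the number of groups (Theorem 3). The upper bound rests on a structural inequality for submodular functions (Theorem 4).

**Notations:** $V=\{1,\dots,p\}$ with $p\ge2$, $\|\cdot\|$ is the Euclidean norm, and $\odot$ is the entrywise product. The indicator vector of $S$ is $\mathbf 1_S$, and $\mathbf e_j=\mathbf 1_{\{j\}}$. For a set function $F$, we write $F(A\mid S)=F(A\cup S)-F(S)$ and omit braces around singletons. We call $F$ a *polymatroid* if $F(\emptyset)=0$ and each $F(j\mid S)$ is nonnegative and nonincreasing in $S$. In that case $F(A\mid S)$ is nondecreasing and subadditive in $A$, is nonincreasing in $S$, and
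$$F(S)\le F(T)+\sum_{j\in S}F(j\mid T)\qquad\text{for all }S,T\subseteq V.\tag{2}$$

## 2 The Signed Overlapping Group Lasso

Given nonempty groups $G_1,\dots,G_g\subseteq V$ and real weights $w_1,\dots,w_g$, define
$$\phi_F(x)=\sum_{i=1}^g w_i\|x_{G_i}\|,\qquad F(S)=\sum_{i:\,G_i\cap S\ne\emptyset}w_i .\tag{3}$$
An $\ell_1$ term corresponds to singleton groups. We have $\sum_{G_i\subseteq A}w_i=F(V)-F(V\setminus A)$. By Möbius inversion, every $F$ with $F(\emptyset)=0$ therefore comes from exactly one weighting of the nonempty subsets of $V$, which justifies the notation $\phi_F$. We call $F$ a *coverage function* if these weights are nonnegative.

We use two representations of $\phi_F$. For $y\ge0$, let $R(y)$ be the random set containing each $j$ independently with probability $1-e^{-y_j}$, and put
$$\Phi_F(y)=\mathbb E\,F(R(y)),\qquad \hat F(y)=\int_0^\infty F(\{j:y_j>z\})\,dz .$$
These are the Poisson form of the multilinear extension [6] and the Lovász extension [14]. Let $\xi_j=(\pi\zeta_j)^{-1/2}$, where the $\zeta_j$ are independent standard exponential variables. Then $\mathbb E\,\xi_j=1$.

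**Lemma 1.** *For all real weights and all $x\in\mathbb R^p$,*
$$\phi_F(x)=\frac1{2\sqrt\pi}\int_0^\infty\Phi_F(t\,x\odot x)\,t^{-3/2}\,dt=\mathbb E\,\hat F(\xi\odot|x|).\tag{4}$$

*Proof.* All three expressions are linear in the weights, so consider one group $G$ of weight one, with $x_G\neq 0$. Then $\Phi_F(t\,x\odot x)=1-e^{-t\|x_G\|^2}$, and the first equality follows from $\int_0^\infty(1-e^{-ta})t^{-3/2}dt=2\sqrt{\pi a}$.

Also $\hat F(y)=\max_{j\in G}y_j$. The variable $\min_{j\in G}\zeta_j/x_j^2$ is exponential with rate $\|x_G\|^2$, so $\max_{j\in G}\xi_j|x_j|$ has the law of $\|x_G\|\xi_1$. This is the max-stability property familiar from extreme value theory [7], and it gives the second equality. ∎

**Theorem 1.** *The penalty $\phi_F$ is convex if and only if $F$ is a polymatroid.*

*Proof.* For a polymatroid and $y\ge0$, Edmonds' greedy theorem [9] states that
$$\hat F(y)=\max\Big\{\langle z,y\rangle:\ z\ge0,\ \sum_{j\in S}z_j\le F(S)\ \text{for all }S\Big\}.$$
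Thus $\hat F(\xi\odot|x|)$ is convex in $x$ for every $\xi$, and (4) shows that $\phi_F$ is convex.

Conversely, suppose that $\phi_F$ is convex, and let $j\notin S$. The function $a\mapsto\phi_F(\mathbf 1_S+a\mathbf e_j)$ is even and convex, so its right derivative at zero is nonnegative. This derivative is the total weight of the groups that contain $j$ and miss $S$. Hence $F(j\mid S)\ge0$.

Now let $j,l\notin S$ be distinct. As $t\to\infty$, each group meeting $S$ contributes $o(1)$ to
$$\phi_F(t\mathbf 1_S+a\mathbf e_j+b\mathbf e_l)-\phi_F(t\mathbf 1_S).$$
The limit therefore has the form $\alpha|a|+\beta|b|+\gamma\sqrt{a^2+b^2}$, where
$$\gamma=\sum_{i:\ j,l\in G_i,\ G_i\cap S=\emptyset}w_i=F(j\mid S)-F(j\mid S\cup l).\tag{5}$$
The limit is convex, and its first two terms are linear on the positive quadrant. Hence $\gamma\ge0$. ∎

For example, give weight $1$ to every edge of a graph and weight $-c_\Delta\le0$ to every triangle $\Delta$. By (5), the penalty is convex exactly when $\sum_{\Delta\supset E}c_\Delta\le1$ for every edge $E$. Monotonicity is then automatic, since $F(j\mid S)\ge F(j\mid V\setminus j)=0$ for $j\notin S$. The admissible refunds are thus the fractional triangle packings, and (1) is the smallest case.

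Already (1) cannot be written as $\sum_l\|K_lx\|$ with matrices $K_l$. Every such sum $\psi$ satisfies Hlawka's inequality
$$\sum_j\psi(\mathbf e_j)+\psi(\mathbf e_1+\mathbf e_2+\mathbf e_3)\ge\sum_{j<l}\psi(\mathbf e_j+\mathbf e_l).$$
For (1), the left side is $3+3\sqrt2-\sqrt3$, which is less than the right side, $6$.

## 3 The Proximal Operator and Its Computation

In this section $F$ is a polymatroid. The penalty is convex and even in each coordinate, so it is nondecreasing in each $|x_j|$. As in [13, Lemma 1], the proximal point of $v$ is therefore $\operatorname{sgn}(v)\odot x^*$, where $u=|v|$ and
$$x^*=\arg\min_x\Big\{h(x)\equiv\tfrac12\|x-u\|^2+\phi_F(x)\Big\},\qquad 0\le x^*\le u .$$

### 3.1 Identifying Zero Groups

The test $\|u_{G_i}\|\le w_i$ of [13] is unsafe for signed weights. Take $p=5$, and give weights $1,-2,3$ to all sets of sizes $3,4,5$, respectively. Then $F(S)=\min(|S|,3)$. The input $u=2\mathbf e_1$ passes the test for the group $V$, but $x^*=\mathbf e_1$. The remedy is to use the net weight inside the group.

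**Lemma 2.** *Let $Z\subseteq A\subseteq V$ with $x^*_Z=0$. For $j\in A$, put*
$$d_j=\sum_{i:\,j\in G_i\subseteq A}w_i=F(j\mid V\setminus A).$$
*If $d_j>0$ on $A\setminus Z$ and $\sum_{j\in A\setminus Z}u_j^2/d_j^2\le1$, then $x^*_A=0$.*

*Proof.* Let a prime denote setting the coordinates in $A$ to zero. For $j\in S\cap A$, we have $F(S)-F(S\setminus A)\ge F(j\mid S\setminus A)\ge d_j$. Integrating over level sets gives $\hat F(y)-\hat F(y')\ge\max_{j\in A}d_jy_j$ for $y\geq 0$. By (4), $\phi_F(x)-\phi_F(x')\ge\|d\odot x_A\|$.

For $x=x^*$, the Cauchy–Schwarz inequality gives $\langle u_A,x_A\rangle\le\|d\odot x_A\|$. Hence $0\ge h(x)-h(x')\ge\frac12\|x_A\|^2$. ∎

For positive weights and $A=G_i$ we have $d_j\ge w_i$, so this contains [13, Lemma 3].

### 3.2 Reduction to a Smooth Problem

The dual of [13] has one ball for each group, and it is not available for negative weights. We instead keep the primal variable slightly away from the coordinate hyperplanes. Let $W=\max_jF(j)$ be the largest net weight of a feature, and assume $W>0$.

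**Theorem 2.** *If all entries of $x$ are positive, then*
$$0\preceq\nabla^2\phi_F(x)\preceq2\operatorname{diag}\big(F(j)/x_j\big).\tag{6}$$
*For $0<\varepsilon\le pW^2$ and $\Lambda=pW^2/\varepsilon$, a point with $h(x)-h(x^*)\le\varepsilon$ can be found in $O(\sqrt\Lambda\log(2\Lambda))$ iterations. Each iteration takes $O(p+\sum_i|G_i|)$ arithmetic operations and square roots.*

*Proof.* Let $H=\nabla^2\phi_F(x)$, which is positive semidefinite by Theorem 1. Put $c_{jl}=\sum_{i:\,j,l\in G_i}w_i\|x_{G_i}\|^{-3}$. Differentiation gives
$$H_{jl}=-c_{jl}x_jx_l\quad(j\ne l),\qquad H_{jj}=\partial_j\phi_F(x)/x_j-c_{jj}x_j^2 .$$
The second equality in (5) holds for all $j,l,S$, including $j=l$. With $R_t=R(t\,x\odot x)$, it yields
$$\Gamma(\tfrac32)\,c_{jl}=\int_0^\infty\!\sqrt t\sum_{i:\,j,l\in G_i}w_ie^{-t\|x_{G_i}\|^2}dt=\int_0^\infty\!\sqrt t\;\mathbb E\big[F(j\mid R_t)-F(j\mid R_t\cup l)\big]dt\ge0 .$$
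Homogeneity gives $Hx=0$. Thus $\operatorname{diag}(x)H\operatorname{diag}(x)$ is a graph Laplacian, and it is bounded above by twice its diagonal. Monotonicity and sublinearity give $0\le\partial_j\phi_F\le\phi_F(\mathbf e_j)=F(j)$. This proves (6).

Put $\mu=\varepsilon/(3pW)$, and let $\bar x$ minimize $h$ on $X=\{x:x_j\ge\mu\text{ for all }j\}$. Comparison with $\max(x^*,\mu)$ gives
$$h(\bar x)-h(x^*)\le pW\mu+p\mu^2/2\le\varepsilon/2.$$
On $X$, the function $h$ is $1$-strongly convex, and its gradient has Lipschitz constant $L=1+2W/\mu\le7\Lambda$. Since $\bar x=\max(u-\nabla\phi_F(\bar x),\mu)$, the starting point $x_0=\max(u,\mu)$ satisfies $\|x_0-\bar x\|^2\le pW^2$.

The accelerated scheme of [15, Theorem 2] evaluates one gradient at a point of $X$ and makes two projections per iteration. After $k$ iterations its objective error is at most $2L\|x_0-\bar x\|^2/k^2$. Restart it every $\lceil4\sqrt L\rceil$ iterations. By strong convexity, each round divides the squared distance to $\bar x$ by at least four. After $n\ge1$ rounds the objective error is at most $4^{-n}pW^2/2$, so $n=1+\lceil\log_4\Lambda\rceil$ suffices. The gradient is computed directly from (3). ∎

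The iteration bound depends only on the net weights, however large $\sum_i|w_i|$ may be.

## 4 Comparison with Positive Weights

Let $D_p$ be the infimum of the numbers $D$ with the following property: for every polymatroid $F$ on $V$, there is a coverage function $C$ with $\phi_F\le\phi_C\le D\phi_F$ on $\mathbb R^p$. The two penalties may use different groups, and any number of them.

**Theorem 3.** *There are absolute constants $c_1,c_2>0$ such that*
$$c_1\,(p/\log p)^{1/6}\le D_p\le c_2\,p^{1/6}\log^{3/2}p .$$
*The lower bound remains valid if $\phi_C$ may be replaced by any finite sum $\sum_l\|K_lx\|$ with arbitrary matrices $K_l$.*

### 4.1 The Upper Bound

Throughout this subsection,
$$\rho=\lceil p^{1/3}\rceil,\qquad \ell=\lceil\log_2p\rceil+1,\qquad \eta=\frac1{12\ell}.$$
The main step is to insert a single coverage function into all the inequalities (2), while losing only a logarithm on the marginal terms.

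**Theorem 4.** *For every polymatroid $F$ there is a coverage function $C$ such that, for all $S,T\subseteq V$,*
$$F(S)\le C(S)\le124\,\rho\ell^2\,F(T)+96\,\ell\sum_{j\in S}F(j\mid T).\tag{7}$$

The case $T=S$ is a multiplicative comparison, which by direct transfer gives only the exponent $1/3$. We will obtain $1/6$ by taking $T$ much sparser than $S$.

The proof needs two lemmas about the *approximate span*
$$\operatorname{sp}(T)=\{j\in V:F(j\mid T)\le\eta\}.$$
The first says that elements which share one approximate span, and also lie individually in many others, are nearly spanned by a sample of those others. A direct argument would add an error $\eta$ for every sampled element. Sampling in rounds of geometrically decreasing size avoids this.

**Lemma 3.** *Let $F$ be a polymatroid and $T,T_1,\dots,T_N\subseteq V$. For $t\ge0$, select each index $i$ independently with probability $1-e^{-t}$, and let $U_t$ be the union of the selected $T_i$. Suppose that $Q\subseteq\operatorname{sp}(T)$, and that there is an injection $j\mapsto i(j)$ on $Q$ with $j\in\operatorname{sp}(T_{i(j)})$. If $s>0$ and $s|Q|\le p$, then*
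$$\sum_{j\in Q}\mathbb E\,F(j\mid U_s)\le\frac{3F(T)}s+\frac{|Q|}4 .$$

*Proof.* Let $m=|Q|$. Let $Q_z$ contain each element of $Q$ independently with probability $1-e^{-z}$, independently of all other choices. Put $\beta(t,z)=\mathbb E\,F(Q_z\mid U_t)$. We claim that
$$\beta(t+z,z)\le\eta zm+\tfrac12\beta(t,2z).\tag{8}$$
Realize $U_{t+z}$ as $U_t\cup U'$, where $U'$ is an independent copy of $U_z$. Let $Q'$ consist of those $j\in Q$ whose index $i(j)$ was selected for $U'$. By injectivity, $Q'$ has the law of $Q_z$, and the sets $U_t,Q',Q_z$ are independent. Submodularity gives
$$F(Q_z\mid U_t\cup U')\le F(Q'\mid U')+F(Q_z\mid U_t\cup Q').$$
The first term on the right is at most $\eta|Q'|$, whose mean is at most $\eta zm$. The second has mean $\beta(t,2z)-\beta(t,z)$. Subadditivity gives $\beta(t,2z)\le2\beta(t,z)$, and (8) follows.

Put $s_k=2^{-k}s$ and $\alpha_k=\beta(s-s_k,s_k)/s_k$. By (2), $\alpha_0\le F(T)/s+\eta m$. By (8), $\alpha_{k+1}\le\alpha_k+\eta m$. Hence
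$$\alpha_{\ell-1}\le F(T)/s+m/12 .$$
For $z=s_{\ell-1}$ we have $zm\le1$. Thus $\Pr(Q_z=\{j\})=(e^z-1)e^{-zm}\ge z/3$ for each $j\in Q$, and
$$\alpha_{\ell-1}\ge\frac13\sum_{j\in Q}\mathbb E\,F(j\mid U_{s-z})\ge\frac13\sum_{j\in Q}\mathbb E\,F(j\mid U_s).$$
Combining the last two displays proves the lemma. ∎

The second lemma treats one scale of marginal values. Call a set $S$ *free* if $F(S')\ge|S'|$ for all $S'\subseteq S$.

**Lemma 4.** *Let $F$ be a polymatroid and $V'=\{j:F(j)\ge1\}$. There is a partition of $V'$ into blocks $B$, with capacities $b_B>0$, such that*
$$M(S)=\sum_B\min(b_B,|S\cap B|)$$
*has the following properties:*

1. *$M(S)=|S|$ for every free set $S$;*
2. *$M(\operatorname{sp}(T))=0$ if $F(T)\le1/2$;*
3. *$M(\operatorname{sp}(T))\le30\rho\ell F(T)$ for every $T\subseteq V$.*

*Proof.* Start with $X=V'$, and process the levels $c=1,2,4,\dots$ in order. At level $c$, as long as some $T\subseteq V$ satisfies $F(T)\le c$ and $|\operatorname{sp}(T)\cap X|\ge\rho c$, remove exactly $\rho c$ elements of $\operatorname{sp}(T)\cap X$ from $X$. Call the removed set a *cluster* with *core* $T$. At most $\ell$ levels produce clusters. The final set $X$ is a block of capacity $p$.

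Consider a level $c$ with clusters $P_1,\dots,P_N$ and cores $T_1,\dots,T_N$. The clusters are disjoint, so $N\le p/(\rho c)\le\rho^2/c$. Form $U_s$ from these cores as in Lemma 3, with $s=c/\rho$. Then
$$sN\le\rho\le p,\qquad \mathbb E\,F(U_s)\le sNc\le\rho c .$$
Let
$$B_c=\{j\in P_1\cup\dots\cup P_N:\ \mathbb E\,F(j\mid U_s)\le1/2\}.$$
Make $B_c$ a block of capacity $2\rho c$, and make each $P_i\setminus B_c$ a block of capacity $2c$.

*Property 1.* A free set $S$ lies in $V'$. Applying (2) with $T_i$ and with $U_s$ gives
$$|S\cap P_i|\le F(S\cap P_i)\le c+\eta|S\cap P_i|,$$
$$|S\cap B_c|\le F(S\cap B_c)\le\rho c+\tfrac12|S\cap B_c| .$$
Thus $S$ exceeds no capacity.

*Property 2.* If $j\in\operatorname{sp}(T)\cap V'$, then $1\le F(j)\le F(T)+\eta$, so $F(T)>1/2$.

*Property 3.* We may assume $F(T)>1/2$. Let $c_T$ be the first level with $c_T\ge F(T)$, so that $c_T\le2F(T)$. There are three kinds of blocks.

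- When level $c_T$ ends, fewer than $\rho c_T$ elements of $\operatorname{sp}(T)$ remain in $X$. The blocks of later levels and the final block together contribute at most $2\rho F(T)$.
- The blocks $B_c$ with $c\le c_T$ contribute at most $\sum_{c\le c_T}2\rho c\le8\rho F(T)$.
- For a fixed level $c\le c_T$, form $Q$ by choosing one element from each nonempty set $\operatorname{sp}(T)\cap(P_i\setminus B_c)$. Lemma 3 and the definition of $B_c$ give $|Q|/2\le3\rho F(T)/c+|Q|/4$. The blocks $P_i\setminus B_c$ of this level therefore contribute at most $2c|Q|\le24\rho F(T)$.

Since $\ell\geq2$, the total is at most $(10+24\ell)\rho F(T)\le30\rho\ell F(T)$. ∎

**Proof of Theorem 4:** For each $\delta\in\{2^n:n\in\mathbb Z\}$, apply Lemma 4 to $F/\delta$. Denote the resulting function by $M_\delta$ and the corresponding approximate span by $\operatorname{sp}_\delta$. Put
$$\bar M(S)=2\sum_\delta\delta\,M_\delta(S).$$
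The series converges, because $M_\delta\le p$ and $M_\delta=0$ for large $\delta$.

Given $S$, let $m_j=F(j\mid\{i\in S:i<j\})$ for $j\in S$, and let $S_\delta=\{j\in S:\delta\le m_j<2\delta\}$. Submodularity gives $F(S')\ge\sum_{j\in S'}m_j$ for all $S'\subseteq S$. So $S_\delta$ is free for $F/\delta$, and
$$F(S)=\sum_{j\in S}m_j\le2\sum_\delta\delta|S_\delta|=2\sum_\delta\delta M_\delta(S_\delta)\le\bar M(S).$$

For the upper bound, we use
$$M_\delta(S)\le M_\delta(\operatorname{sp}_\delta(T))+\big|\{j\in S:F(j\mid T)>\eta\delta\}\big| .$$
Multiply by $\delta$ and sum. The second terms form a geometric series for each $j$, with total at most $24\ell\sum_{j\in S}F(j\mid T)$. The first terms vanish for $\delta\ge2F(T)$ by Property 2. Those with $\delta\le F(T)/p$ total at most $2F(T)$. At most $\ell$ values of $\delta$ remain, and each contributes at most $30\rho\ell F(T)$ by Property 3. Therefore
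$$\bar M(S)\le62\rho\ell^2F(T)+48\ell\sum_{j\in S}F(j\mid T).$$

Finally, we replace capped counts by coverage functions, a step familiar from [8]. The number $1-e^{-|S\cap B|/b}$ is the probability that $R(\mathbf 1_B/b)$ meets $S$, so it is a coverage function of $S$. Moreover,
$$\min(b,n)\le2b(1-e^{-n/b})\le2\min(b,n)\qquad(n\geq0).$$
Making this replacement in every block gives a convergent sum $C$ of coverage functions with $\bar M\le C\le2\bar M$. The sum is itself a coverage function, and it satisfies (7). ∎

**Proof of the upper bound in Theorem 3:** Take $C$ from Theorem 4. Since $F\le C$, (4) gives $\phi_F\le\phi_C$.

For $y\ge0$, the derivative of $t\mapsto\Phi_F(ty)$ is $\sum_jy_j\,\mathbb E\,F(j\mid R(ty))$, which is nonincreasing in $t$. Integrating over $[0,1]$ gives the standard inequality (compare [6])
$$\sum_jy_j\,\mathbb E\,F(j\mid R(y))\le\Phi_F(y).\tag{9}$$
Put $a_1=124\rho\ell^2$, $a_2=96\ell$ and $\theta=a_2/a_1$. In (7), take independent random sets $S=R(y)$ and $T=R(\theta y)$. Using $\Pr(j\in S)\le y_j$, and then (9) at $\theta y$, we obtain
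$$\Phi_C(y)\le(a_1+a_2/\theta)\,\Phi_F(\theta y)=2a_1\Phi_F(\theta y).$$
Substituting into (4) and using homogeneity,
$$\phi_C(x)\le2a_1\phi_F(\sqrt\theta\,x)=2\sqrt{a_1a_2}\;\phi_F(x)\le220\,\rho^{1/2}\ell^{3/2}\phi_F(x).\qquad∎$$

### 4.2 The Lower Bound

We use a variant of the expander construction of Balcan and Harvey [5], and include its proof. As in [4], the idea is that the simpler class is too small to imitate all of the resulting functions. We may assume that $p$ is large, since the approximation factor is at least one. Set
$$n=p^2,\qquad r=2\lceil3\ln p\rceil,\qquad k=\big\lfloor(r^2p)^{1/3}/4\big\rfloor\ge r .$$

**Lemma 5.** *There are sets $A_1,\dots,A_n\subseteq V$, each of size at most $k$, with the following property. For every $\sigma\in\{-1,1\}^n$, there is a polymatroid $F_\sigma$ with $F_\sigma(S)\le|S|$ for all $S$, and*
$$F_\sigma(A_i)\le r\ \text{ if }\sigma_i=-1,\qquad F_\sigma(A_i)\ge k/2\ \text{ if }\sigma_i=1 .$$

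*Proof.* Form each $A_i$ from $k$ independent uniform draws from $V$. Write $A_J=\bigcup_{i\in J}A_i$ and $\tau=2k/r\ge2$. For $|J|=m\le2\tau$, the probability that at least $rm/2$ of the $km$ draws repeat an earlier one is at most
$$\binom{km}{rm/2}\Big(\frac{km}p\Big)^{rm/2}\le\Big(\frac{8ek^3}{r^2p}\Big)^{rm/2}\le e^{-rm/2}\le p^{-3m}.$$
There are at most $p^{2m}$ such $J$, and $\sum_{m\ge1}p^{-m}<1$. We can therefore fix the sets so that
$$|A_J|\ge(k-r/2)|J|\qquad\text{whenever }|J|\le2\tau.\tag{10}$$

Let $f(S,J)=|S\cup A_J|-(k-r)|J|$, which is submodular jointly in $(S,J)$. Call $J$ *admissible* if $|J|\le\tau$ and $\sigma_i=-1$ for all $i\in J$. Define
$$F_\sigma(S)=\min\Big\{k,\ \min_{J\text{ admissible}}f(S,J)\Big\}.$$
By (10), $f(S,J)\ge r|J|/2$ whenever $|J|\le2\tau$. Thus $0\le F_\sigma(S)\le f(S,\emptyset)=|S|$, and $F_\sigma$ is nondecreasing.

We check submodularity for a pair $S,S'$. If either set has value $k$, the inequality follows from monotonicity. Otherwise, let $J,J'$ attain the two minima. Then
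$$F_\sigma(S)+F_\sigma(S')\ge f(S\cup S',J\cup J')+f(S\cap S',J\cap J').$$
The set $J\cap J'$ is admissible. Either $J\cup J'$ is admissible too, or $\tau<|J\cup J'|\le2\tau$ and the first term on the right exceeds $k$. In both cases the right side is at least $F_\sigma(S\cup S')+F_\sigma(S\cap S')$.

If $\sigma_i=-1$, then $F_\sigma(A_i)\le f(A_i,\{i\})\le r$. If $\sigma_i=1$, then (10) applied to $J\cup\{i\}$ gives $f(A_i,J)\ge k-r/2\ge k/2$ for every admissible $J$. ∎

**Proof of the lower bound in Theorem 3:** If $\sigma_i=1$, Jensen's inequality in (4) gives $\phi_{F_\sigma}(\mathbf 1_{A_i})\ge F_\sigma(A_i)\ge k/2$. If $\sigma_i=-1$, the integral in (4) gives
$$\phi_{F_\sigma}(\mathbf 1_{A_i})\le\frac1{2\sqrt\pi}\int_0^\infty\min(r,kt)\,t^{-3/2}dt\le2\sqrt{kr}.$$
Suppose that for each $\sigma$ there is a sum $\psi_\sigma(x)=\sum_l\|K_lx\|$ with $\phi_{F_\sigma}\le\psi_\sigma\le D\phi_{F_\sigma}$. For uniformly random $\sigma$, it follows that
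$$\mathbb E\sum_{i=1}^n\sigma_i\psi_\sigma(\mathbf 1_{A_i})\ge p^2\big(k/4-D\sqrt{kr}\big).\tag{11}$$

For a standard Gaussian vector $z$, we have $\|Kx\|=\sqrt{\pi/2}\;\mathbb E|\langle K^{\rm T}z,x\rangle|$. Hence $\psi_\sigma(x)=\int|\langle a,x\rangle|\,d\nu_\sigma(a)$ for a nonnegative measure $\nu_\sigma$, and
$$\int\|a\|_1\,d\nu_\sigma(a)=\sum_j\psi_\sigma(\mathbf e_j)\le Dp .$$
The contraction principle [12, Theorem 4.12] states that, for bounded $\mathcal T\subset\mathbb R^n$,
$$\mathbb E\sup_{t\in\mathcal T}\Big|\sum_i\sigma_i|t_i|\Big|\le2\,\mathbb E\sup_{t\in\mathcal T}\Big|\sum_i\sigma_it_i\Big| .$$
The left side of (11) is therefore at most
$$Dp\;\mathbb E\sup_{\|a\|_1\le1}\sum_i\sigma_i|\langle a,\mathbf 1_{A_i}\rangle|\le2Dp\;\mathbb E\Big\|\sum_i\sigma_i\mathbf 1_{A_i}\Big\|_\infty\le2Dp\sqrt{nk}=2Dp^2\sqrt k .$$
The last inequality uses $\|\cdot\|_\infty\le\|\cdot\|$ and $\mathbb E\|\sum_i\sigma_i\mathbf 1_{A_i}\|^2\le nk$. Comparison with (11) gives $k/4\le3D\sqrt{kr}$. Thus
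$$D\ge\tfrac1{12}\sqrt{k/r}=\Omega\big((p/\log p)^{1/6}\big).\qquad∎$$

## 5 Conclusion

The overlapping group Lasso is convex exactly when its weights define a polymatroid. The additional penalties still admit a zero-group test and an accelerated proximal computation. Their worst-case distance from penalties with positive weights is $p^{1/6}$, up to logarithmic factors.

Several questions remain. The logarithmic gap in Theorem 3 is not closed. The penalties in our lower bound may have exponentially many groups, and we do not know the distance when only polynomially many are allowed. Finally, our comparison concerns the values of the penalties, and we have not studied the effect of negative weights on estimation, either in theory or on data.
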